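# Tight approximation bounds for broadcasting with a deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** In telephone broadcasting, every informed node may inform one neighbour per round. Let $\nu(t)$ be the largest number of nodes that can be informed within $t$ rounds. Ivanova, Haugland and Tvedt base both an exact method and a heuristic for the minimum broadcast time problem on computing this quantity. We ask how well it can be approximated when the deadline must be kept. For graphs with $n$ nodes and deadlines $t=O(\log n)$, we prove that the best ratio attainable in quasi-polynomial time is
$$n^{\Theta(\log\log\log n/\log\log n)},$$
and that the best ratio attainable in time $2^{O(n^\varepsilon)}$ is $(\log n)^{\Theta(1/\varepsilon)}$ for small fixed $\varepsilon$. The upper bounds come from a deterministic recursive local search. The lower bounds assume the Exponential Time Hypothesis, and hold even if a single source is known to be able to inform the whole graph in time. For every large fixed $t$, the best polynomial-time ratio lies between $t^{\Omega(1)}$ and $t+1$, unless P = NP.

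*Keywords:* Broadcasting; Approximation Algorithms; Hardness of Approximation; Local Search

## 1. Introduction

A message often loses its value after a certain time. A communication schedule should then be judged by the number of recipients it reaches before that time. We study this objective in the telephone model. A set of sources in a graph holds a signal, and in each round every informed node may pass it on to one neighbour.

Research on this model concentrates on the *minimum broadcast time* (MBT), the number of rounds needed to inform all nodes. Ivanova et al. (2021) approach MBT through the maximum number $\nu(t)$ of non-source nodes that can be informed in $t$ rounds. Their exact method evaluates $\nu(t)$ for increasing $t$ by integer programming. Their heuristic repeatedly solves the same problem for a short horizon, with all nodes informed so far acting as sources. They point out that this subproblem is NP-hard already for a horizon of two rounds. This raises a question that does not appear to have been studied: *how well can $\nu(t)$ be approximated if the deadline may not be exceeded?*

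We answer the question for logarithmic deadlines, the time scale on which well-connected networks complete a broadcast. There are three contributions.

First, we prove lower bounds on the approximation ratio. A formula of size $2^{\kappa}$ is encoded in a network that the signal crosses in $O(\kappa)$ rounds. If the formula is unsatisfiable, crossing the network costs a factor $\kappa^{\Omega(1)}$ in the number of nodes eventually informed. These losses multiply when the networks are stacked.

Second, we give an algorithm with the same rate of loss. For any $\kappa$ and any instance, it runs in time $n^{O(2^\kappa t)}$ and loses a factor of at most $\kappa+1$ for every $\kappa$ rounds. Together, the two results give the thresholds stated in the abstract. In particular, under the Exponential Time Hypothesis (ETH), no polynomial algorithm can guarantee to inform
$$n^{1-c\log\log\log n/\log\log n}$$
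nodes within the minimum broadcast time, for some constant $c>0$.

Third, we treat the fixed horizons that occur in the heuristic of Ivanova et al. (2021). The trivial ratio is exponential in $t$. We obtain ratio $t+1$ in polynomial time, and prove that polynomial growth in $t$ is unavoidable unless P = NP.

After a review of related work, Section 2 fixes the notation. Sections 3 and 4 contain the lower and upper bounds on the ratio, and Section 5 compares them. Section 6 lists what remains open.

### 1.1. Literature overview

MBT is NP-hard (Slater et al., 1981), and with several sources it is NP-complete to decide whether two rounds suffice (Jansen and Müller, 1995). Fomin et al. (2023) and Tale (2024) study exact algorithms and their limits. For a single source, the broadcast time can be approximated within $O(\log n/\log\log n)$ (Elkin and Kortsarz, 2006), but not within $3-\varepsilon$ unless P = NP (Elkin and Kortsarz, 2005). Kamali and Seyed-Javadi (2026) obtain a polylogarithmic ratio in quasi-polynomial time for multicasting in digraphs.

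The closest broadcasting problem is $k$-multicast (Hathcock et al., 2024), where the number of recipients is prescribed and the time is approximated. Bounds on the time do not settle our question. Cutting a schedule of length $2t$ after $t$ rounds can lose a factor $2^t$. Conversely, a large broadcast time may be caused by a handful of nodes. We know of no earlier approximation bounds for $\nu(t)$.

Our algorithm borrows the idea of guessing a small part of the solution and recursing from the recursive greedy method (Chekuri and Pál, 2005). Ghuge and Nagarajan (2020) use larger guesses to make such a recursion shallower, as we do. Guo et al. (2019) and Bamas and Rohwedder (2023) give quasi-polynomial algorithms for arborescences with degree constraints. These approximate the degree constraints, whereas our deadline must be met exactly.

On the hardness side, the closest work concerns the maximum binary tree problem. Under ETH, Chandrasekaran et al. (2021) rule out ratios $n^{O(1/\log\log n)}$ in acyclic digraphs and $\exp(O(\log^{0.63}n))$ in undirected graphs, up to the constants in the exponents. They amplify a gap by substituting an instance into itself, following Karger et al. (1997), and we use this idea in Section 3.4. Letting consistent labels cover complementary sets is an idea of Lund and Yannakakis (1994) and Feige (1998). The main new ingredient of our reduction is a network in which many small losses accumulate, although the schedule is free to deliver signals early, late or backwards.

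## 2. Network model and definitions

Let $G=(V,E)$ be a connected graph with $n$ nodes, and let $S\subseteq V$ be the set of sources. Logarithms have base 2.

**Definition 1.** A *schedule* assigns a time $\theta(v)\in\{0,1,\dots\}\cup\{\infty\}$ to each node, with $\theta(v)=0$ exactly for $v\in S$. Each non-source $v$ with $\theta(v)<\infty$ has a *parent*, which is a neighbour informed earlier than $v$. Distinct children of a node have distinct times. The parent relation defines the *broadcast forest*.

Let $\nu(t)$ be the maximum number of non-sources with $\theta(v)\le t$. The minimum broadcast time $\tau(G,S)$ is the least $t$ with $\nu(t)=n-|S|$.

**Problem 1 (Maximum Informed Nodes).** Given $G$, $S$ and $t\in\{1,\dots,n\}$, find a schedule informing $\nu(t)$ non-sources by time $t$.

An algorithm has *ratio* $\alpha$ if its schedule always informs at least $\nu(t)/\alpha$ non-sources by time $t$.

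The *binomial tree* of order $r$ has $2^r$ nodes, and its root can inform all of them in $r$ rounds. We also need a version of Kraft's inequality.

**Observation 1.** *Let $U$ be a set of descendants of $u$ in a broadcast forest, none of which is a descendant of another. Then $\sum_{v\in U}2^{\theta(u)-\theta(v)}\le1$. If, for each $v\in U$, the path from $u$ to $v$ has at least $L$ inner nodes and the last $L$ of them have degree two in $G$, then the sum is at most $2^{-L}$.*

*Proof.* The children of a node are informed after distinct positive delays, and $\sum_{k\ge1}2^{-k}=1$. The first claim follows by induction on the height. For the second, replace each $v\in U$ by its $L$-th ancestor. A non-source of degree two has at most one child, so the new nodes are distinct and none is a descendant of another. Now apply the first claim. ∎

From ETH we use only the following consequence (Impagliazzo et al., 2001): satisfiability of 3-CNF formulas of size $m$ cannot be decided in time $2^{O(m^{2/3})}$.

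## 3. Lower bounds

In a typical reduction, a node chooses a label by deciding which neighbour to call first. For Problem 1, this is not a binding choice. The node can call a second neighbour in the next round, and that call is still worth half as much as the first. Such extra calls could easily make up for what a schedule loses on violated constraints.

We therefore send almost all of the value of a call to a destination that does not depend on the label. Only a small part is contested. The loss from violated constraints is then small too, and we repeat the construction many times in series.

### 3.1. A constraint system

A *label cover* instance consists of a bipartite graph with sides $A$ and $B$, alphabets $\Sigma$ and $\Sigma'$, and a map $\varphi_e:\Sigma\to\Sigma'$ for each edge $e$. A labelling of $A$ by $\Sigma$ and of $B$ by $\Sigma'$ *satisfies* $e$ if $\varphi_e$ maps the label of its end in $A$ to the label of its end in $B$. We use Theorem 11 of Moshkovitz and Raz (2010), in the form stated by Rubinstein (2016, Theorem 2.2).

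**Theorem 2 (Moshkovitz and Raz).** *For every $\beta>0$, possibly depending on $m$, a 3-CNF formula of size $m$ can be reduced to a biregular label cover instance with $m^{1+o(1)}\mathrm{poly}(1/\beta)$ nodes and $|\Sigma|\le2^{\mathrm{poly}(1/\beta)}$. The degrees $d_A,d_B$ and $|\Sigma'|$ are at most $\mathrm{poly}(1/\beta)$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than a fraction $\beta$ of them.*

We apply the theorem only when $1/\beta$ is at most a small power of $\log m$, in which case the reduction takes polynomial time.

**Lemma 3.** *From the instance in Theorem 2 one can construct an integer $R$ with $1/\beta\le R\le\mathrm{poly}(1/\beta)$, a partition of the* ports *$(a,j)\in A\times\{1,\dots,R\}$ into pairs, called* tests*, and functions $f_{a,j}:\Sigma\to\{0,1\}$ with the following properties. Say that $\ell:A\to\Sigma$* clashes *at the test $\{(a,j),(a',j')\}$ if $f_{a,j}(\ell(a))=f_{a',j'}(\ell(a'))$.*

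1. *If the formula is satisfiable, some $\ell$ has no clash.*
2. *Otherwise, for every $\ell$ and every $z:A\to[0,1]$ with mean $\bar z$, a uniformly random test satisfies*
$$\mathbb E\big[z(a)z(a')\mathbf 1_{\rm clash}\big]\ge(\bar z^2-\beta)/2.$$

*Proof.* Take the least $r$ with $2^r\ge\max\{|\Sigma'|,1/\beta\}$, and regard $\Sigma'$ as a subset of $\mathbb F_2^r$. Create one test for each triple $(e,e',w)$, where $e$ and $e'$ are edges, possibly equal, with a common end in $B$, and $w\in\mathbb F_2^r$. Let $a$ and $a'$ be their ends in $A$. The test consists of a port of $a$ with function $\langle w,\varphi_e(\cdot)\rangle$ and a port of $a'$ with function $1+\langle w,\varphi_{e'}(\cdot)\rangle$. Each element of $A$ gets $R=2^{r+1}d_Ad_B$ ports.

If $\varphi_e(\ell(a))=\varphi_{e'}(\ell(a'))$, no $w$ gives a clash, which proves the first property. If the two values differ, half of all $w$ give a clash.

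Suppose that the formula is unsatisfiable. The two values agree with probability at most $\beta$. Indeed, this probability is the expected fraction of satisfied edges when each node of $B$ takes the label suggested by a random incident edge. Given the common end in $B$, the nodes $a$ and $a'$ are independent and identically distributed. Regularity and convexity therefore give $\mathbb E[z(a)z(a')]\ge\bar z^2$. The second property follows. ∎

### 3.2. Construction of a module

Let $\gamma\le2^{-22}$ be a power of two. Put
$$\beta=\gamma^3=2^{-\Delta},\qquad T=8\gamma^{-5},$$
and apply Lemma 3. Further, put $L=\lceil\log(2R/\beta^3)\rceil$ and $D=R+\Delta+L+2$.

A *module* is a graph with a root and with distinguished nodes called *hubs*, arranged in levels $0,\dots,T$. Each level is partitioned into *blocks*, and each block is identified with $A$. All hubs in a block have the same *weight* $\omega$.

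Level 0 is a single block with hubs of weight $1/|A|$. A block on level $i<T$ with hubs of weight $\omega$ gives rise to the following hubs on level $i+1$:

- For $j=1,\dots,\Delta$, there is a block $\{a^{(j)}:a\in A\}$ with hubs of weight $2^{-j}\omega$.
- For each test and each bit, there is a hub of weight $\beta\omega/R$, called a *prize*. These $R|A|$ hubs are divided arbitrarily into $R$ blocks.

Since $\sum_{j=1}^\Delta2^{-j}=1-\beta$, every level has total weight 1.

Each hub $a$ on a level $i<T$ is joined to level $i+1$ by the following paths, whose inner nodes are new:

- For each $\ell\in\Sigma$, a *trunk* of length $D$ leads from $a$ to $a^{(1)}$. Its node at distance $j$ from $a$ is denoted $u^\ell_j$.
- For each $\ell\in\Sigma$ and $j=1,\dots,R$, a *leg* of length $D-j-1$ leads from $u_j^\ell$ to the prize given by the test containing $(a,j)$ and the bit $f_{a,j}(\ell)$.
- For $j=2,\dots,\Delta$, a *side path* of length $D-j+1$ leads from $a$ to $a^{(j)}$.

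On each of these paths, the last $L$ inner nodes have degree two.

Finally, the root of the module is the root of a binomial tree of order $\lceil\log|A|\rceil$. Distinct nodes of this tree are joined to the hubs on level 0 by paths of length $L+1$.

Let $D_0=\lceil\log|A|\rceil+L+1$. A hub on level $i$ is *due* at time $D_0+iD$. The hubs on level $T$ are the *outputs*. There is a bound $K_\gamma=\mathrm{poly}(1/\gamma)$ such that
$$\text{the module has at most }2^{K_\gamma}|A|\text{ nodes},\qquad TD\le K_\gamma,\qquad 2^{-K_\gamma}\le|A|\,\omega(v)\le1\ \text{ for all hubs }v. \tag{1}$$

**Lemma 4.** *If the formula is satisfiable, the root can inform every hub at its due time.*

*Proof.* Level 0 is reached on time through the binomial tree. Let $\ell$ be a labelling without clashes, and count rounds from the time at which a hub $a$ is informed. The hub calls the trunk of $\ell(a)$ in round 1 and side path $j$ in round $j$. The node $u^{\ell(a)}_j$ calls the next trunk node in round $j+1$ and its leg in round $j+2$. All other path nodes forward the signal at once. Every path used is completed in round $D$. As there is no clash, both prizes of every test are reached. ∎

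### 3.3. Analysis of the module

Given a schedule, define the *strength* of a hub $v$ on level $i$ as
$$x(v)=2^{D_0+iD-\theta(v)}.$$
It is 1 if $v$ is informed on time, larger if $v$ is early, and 0 if $v$ is never informed. Summing over the hubs on level $i$, let
$$M_i=\sum\omega(v)x(v),\qquad P_i=\sum\omega(v)\min\{x(v),1\}.$$

Clashes make $P_i$ decrease. An early hub can counteract this by calling several trunks, but then $M_i$ decreases by a much larger amount. The next proof combines the two quantities into one potential.

**Lemma 5.** *If the formula is unsatisfiable, every schedule with the root as source satisfies*
$$P_T\le300\gamma\qquad\text{and}\qquad\sum_{v\ \mathrm{output}}\omega(v)\sqrt{x(v)}\le\gamma^{1/4}.$$
*The same holds if, instead, the hubs on level 0 are the sources and start at time $D_0$.*

*Proof.* Let $M=\max_iM_i$. The *predecessor* of an informed hub is the nearest hub among its proper ancestors, if there is one. An informed hub is *direct* if it has no predecessor, or if its predecessor is on the previous level. Otherwise it is *indirect*, and its predecessor is on the same level or on the next.

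*Step 1: indirect hubs.* Fix a hub $v'$, and consider the indirect hubs $v$ on a given level that have predecessor $v'$. None of them is a descendant of another, and they satisfy $\omega(v)\le(R/\beta)\omega(v')$.

If they are on the level of $v'$, then $x(v)=x(v')2^{\theta(v')-\theta(v)}$, and each of them is entered through $L$ nodes of degree two. If they are on the preceding level, then $x(v)=2^{-D}x(v')2^{\theta(v')-\theta(v)}$. In both cases, Observation 1 bounds their total strength by $2^{-L}x(v')$. On every level, therefore,
$$\sum_{v\ \mathrm{indirect}}\omega(v)x(v)\le\frac R\beta\,2^{-L}\cdot2M\le\beta^2M. \tag{2}$$

By Observation 1, the direct hubs contribute at most $2^{D_0-L}/|A|\le4$ to $M_0$. Thus $M_0\le4+\beta^2M$. If the hubs on level 0 are the sources, then $M_0=1$ and the same bound holds.

*Step 2: the calls made by one hub.* Fix a hub $a$ on level $i<T$, and write $x=x(a)$. A trunk or side path of $a$ has *share* $2^{-k}x$ if $a$ informs its first node at time $\theta(a)+k$. Its share is 0 if $a$ does not inform that node. The delays $k$ are distinct. Hence all shares sum to at most $x$, and any $\Delta$ of them sum to at most $(1-\beta)x$.

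Let $\ell(a)$ be a label whose trunk has the largest share, and denote this share by $\mu_1$. Then $2\mu_1\le x$. Let $\mu_j$ be the share of side path $j$, and let $\mu'$ be the total share of the remaining trunks. Define the *deficit*
$$d(a)=(1-\beta)x-\sum_{j=1}^\Delta\mu_j\ge0 .$$
Then $\mu'\le\beta x+d(a)$. By the path lengths, a direct hub $a^{(j)}$ has strength at most $2^j\mu_j$. For $j=1$, this holds whichever trunk is used. Consequently,
$$\sum_{j:\ a^{(j)}\ \mathrm{direct}}2^{-j}x(a^{(j)})\le(1-\beta)x-d(a). \tag{3}$$

A prize informed from $a$ through a trunk of share $\mu$ is reached by a path of length $D-1$, so its strength is at most $4\mu$. Equality requires every inner node of that path to forward the signal along it at once. This can happen for at most one leg of the trunk. The other prizes informed through the trunk have strength at most $2\mu$.

Call a direct prize with predecessor $a$ *regular* if it is informed through the trunk of $\ell(a)$ and has strength at most $2\mu_1$. The remaining direct prizes with predecessor $a$ have total strength at most $2x+4R\mu'$. Since $R\ge1/\beta$, their contribution to $M_{i+1}$, and hence to $P_{i+1}$, is at most
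$$\omega(a)\frac\beta R(2x+4R\mu')\le\omega(a)\big(6\beta^2x+4\beta d(a)\big). \tag{4}$$
The regular prizes with predecessor $a$ contribute at most $\omega(a)\beta x$ to $M_{i+1}$.

Let $W_i=\sum\omega(a)d(a)$, summed over level $i$. From (2)–(4) and $4\beta\le1/2$ we get
$$M_{i+1}\le M_i+7\beta^2M-W_i/2. \tag{5}$$
As $\beta^2T=8\gamma$, it follows that $M\le4+57\gamma M$. Hence $M\le5$.

*Step 3: clashes.* Fix a block on level $i<T$ with hubs of weight $\omega$. Let $p$ be the mean of $\min\{x(a),1\}$ over the block. For each hub $a$ in it, let $z(a)=\min\{2\mu_1,1\}$, with $\mu_1$ as in Step 2. Then $\bar z\le p$.

Consider a test with ports belonging to $a$ and $a'$. The sum of $\min\{x(v),1\}$ over its regular prizes $v$ is at most $z(a)+z(a')$. If the labelling $\ell$ from Step 2 clashes at the test, the two relevant legs lead to the same prize. The sum is then at most
$$\max\{z(a),z(a')\}\le z(a)+z(a')-z(a)z(a').$$
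There are $R|A|/2$ tests. By Lemma 3, the regular prizes arising from the block contribute to $P_{i+1}$ at most
$$\beta\omega|A|\Big(\bar z-\frac{\bar z^2}4+\frac\beta4\Big)\le\beta\omega|A|\Big(p-\frac{p^2}4+\frac\beta4\Big).$$
By (3) and $\sum_j2^{-j}=1-\beta$, the direct hubs $a^{(j)}$ arising from the block contribute at most $(1-\beta)\omega|A|p$.

We sum over the blocks. The numbers $\omega|A|$ add up to 1, and the corresponding weighted mean of $p$ is $P_i$. Using convexity of $p^2$, and adding (2) and (4), we obtain
$$P_{i+1}\le P_i-\frac\beta4P_i^2+\beta^2(1+7M)+4\beta W_i. \tag{6}$$

*Step 4: the potential.* Let $\Phi_i=P_i+8\beta M_i$. The terms $W_i$ in (5) and (6) cancel, and $M\le5$ gives
$$\Phi_{i+1}\le\Phi_i-\frac\beta4P_i^2+37\beta^2 .$$
Over all levels, the last term adds up to $296\gamma$. If $P_i>\gamma$ for all $i<T$, then $\Phi_T\le1+40\beta-2+296\gamma<0$, which is impossible. So $P_i\le\gamma$ for some $i<T$, and
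$$P_T\le\Phi_T\le\Phi_i+296\gamma\le\gamma+40\beta+296\gamma\le300\gamma .$$

Finally, $x=\min\{x,1\}\max\{x,1\}$. The Cauchy–Schwarz inequality yields
$$\sum_{v\ \mathrm{output}}\omega(v)\sqrt{x(v)}\le\sqrt{P_T(1+M)}\le\sqrt{1800\gamma}\le\gamma^{1/4}.\qquad∎$$

The square root is needed when modules are stacked. Strengths then multiply, and the square root respects this multiplication, whereas $\min\{x,1\}$ does not.

### 3.4. One source and a logarithmic deadline

**Proposition 6.** *There is a constant $c>0$ such that the following holds for every fixed $C>1$. Given a 3-CNF formula of sufficiently large size $m$ and an integer $h\ge1$, one can construct in time $n^{O(1)}$ an instance $(G,\{s\},t)$ with $\log n=\Theta(h\log m)$ and $t\le C\log n$, such that:*

1. *if the formula is satisfiable, then $\tau(G,\{s\})\le t$;*
2. *otherwise, $\nu(t)\le n(\log m)^{-ch}$.*

*Proof.* Let $\gamma$ be the least power of two that is at least $(\log m)^{-c_0}$. Here $c_0>0$ is an absolute constant, so small that $K_\gamma\le\log m$.

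*Stacking.* Start with one module, whose root is $s$. Repeat the following $h-1$ times: identify each current output $v$ with the root of a new module, and multiply the weights in that module by the weight of $v$. Call the resulting graph $G_0$. Its outputs are those of the last generation. They have total weight 1 and are due at time $t_0=h(D_0+TD)$. Write $x(v)=2^{t_0-\theta(v)}$ for their strengths.

The modules meet only in cut nodes. A schedule in $G_0$ therefore induces a schedule in each module, started when its root is informed. If the formula is unsatisfiable, $h$ applications of Lemma 5 show that every schedule in $G_0$ satisfies
$$\sum_{v\ \mathrm{output}}\omega(v)\sqrt{x(v)}\le\gamma^{h/4}. \tag{7}$$

By (1), there is an integer $Q=\Theta(h\log m)$ such that $G_0$ has at most $2^Q$ nodes, $t_0\le Q$, and both $\gamma^{h/4}$ and all weights are at least $2^{-Q}$. Let $N=2^{\lambda Q}$ for a constant integer $\lambda\ge4$, and let $t=t_0+1+\log N$.

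*Converting weights into nodes.* For each output $v$, put $r_v=\lfloor\log(N\omega(v))\rfloor$. Join $v$ by a path of length $1+\log N-r_v\le Q+1$ to the root of a new binomial tree of order $r_v$, called its *crown*. The crowns contain between $N/2$ and $N$ nodes in total.

If $v$ is informed at time $t_0$, its whole crown can be informed by time $t$. The number of informed nodes in a crown at most doubles per round. In any schedule, the number of nodes of this crown informed by time $t$ is thus at most
$$N\omega(v)\min\{x(v),1\}\le N\omega(v)\sqrt{x(v)}. \tag{8}$$

*Reaching the remaining nodes.* Add a binomial tree of order $Q$ whose root is adjacent to $s$. Join each node of $G_0$ to its own node of this tree by a path of length $3Q$. We call this structure the *bypass*. It completes $G$.

At most $(4Q+2)2^Q\le2^{-Q}N$ nodes lie outside the crowns. Hence $N/2\le n\le2N$, and $t\le C\log n$ if $\lambda$ is large enough in terms of $C$.

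Suppose that the formula is satisfiable. By Lemma 4, all outputs can be informed at time $t_0$, and all crowns and their connecting paths by time $t$. Let $s$ call the root of the bypass tree in round $t_0+1$. The bypass and all remaining nodes of $G_0$ are then informed by time $t_0+1+4Q\le t$.

Suppose that the formula is unsatisfiable, and fix a schedule in $G$. The nodes whose paths from $s$ in the broadcast forest stay in $G_0$ form a schedule in $G_0$, to which (7) applies. Any other informed output is reached through a complete bypass path, so its strength is at most $2^{-2Q}$. By (8),
$$\nu(t)\le N(\gamma^{h/4}+2^{-Q})+2^{-Q}N\le6n\gamma^{h/4}.$$
For large $m$, this is at most $n(\log m)^{-c_0h/8}$. ∎

### 3.5. Many sources and a fixed deadline

**Proposition 7.** *There is a constant $c>0$ such that, for every sufficiently large fixed $t$, it is NP-hard to approximate Problem 1 within $t^c$.*

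*Proof.* Let $\gamma$ be the least power of two that is at least $t^{-c_0}$, with $c_0>0$ so small that $K_\gamma\le t/4$. Take one module and make the hubs on level 0 the sources. The outputs are then due at time $TD$. Put $N=2^{t-1-TD}$.

Join each output $v$ to a crown of order $r_v=\lfloor\log(N|A|\omega(v))\rfloor$ by a path of length $1+\log N-r_v$. By (1), $0\le r_v\le\log N$. At most $t2^{t/4}|A|\le\gamma N|A|$ nodes lie outside the crowns.

If the formula is satisfiable, the schedule of Lemma 4 gives $\nu(t)\ge N|A|/2$. Otherwise, Lemma 5 and the argument for (8) give
$$\nu(t)\le N|A|(P_T+\gamma)\le301\gamma N|A|.$$
The gap is at least $1/(602\gamma)$, which exceeds $t^{c_0/2}$ for large $t$. For fixed $t$, the reduction is polynomial. ∎

## 4. Upper bounds

### 4.1. Plans

The *time-expanded digraph* has a *state* $(v,k)$ for each $v\in V$ and $k=0,\dots,t$. The states with a given $k$ form *layer* $k$. There are two types of arcs: *waiting arcs* $(v,k)\to(v,k+1)$, and *calling arcs* $(v,k)\to(u,k+1)$ for $\{u,v\}\in E$.

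**Definition 2.** A *plan* is a union of disjoint arborescences in this digraph, in which no state has two outgoing arcs of the same type. Its *value*, written $\operatorname{val}$, is the number of its states $(v,t)$ with $v\notin S$.

**Observation 8.** *The maximum value of a plan with root set $S\times\{0\}$ is $\nu(t)$. Every such plan $F$ yields a schedule informing at least $\operatorname{val}(F)$ non-sources by time $t$.*

*Proof.* A schedule gives a plan on the states $(v,k)$ with $\theta(v)\le k$. Conversely, execute the calling arcs of a plan, omitting calls to nodes that are already informed. By induction on $k$, node $v$ is informed by time $k$ whenever $(v,k)$ is in the plan. ∎

### 4.2. A recursive local search

The algorithm tries to replace a subtree of its current plan by a more valuable one. To find a replacement, it enumerates all small initial parts and improves each of them recursively.

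For a plan $F$ and an arc $(p,r)$ with $p\in F$, let $F[p,r]$ be the subtree of $F$ entered by the arc of $F$ that leaves $p$ and has the same type as $(p,r)$. If there is no such arc, $F[p,r]$ is empty. Below, $X$ is a set of forbidden states and $B$ is a plan avoiding $X$.

> **Algorithm 1** (parameters $b,h\ge1$). Return $\mathrm{Improve}_h(S\times\{0\},\emptyset)$.
>
> $\mathrm{Improve}_j(B,X)$:
> 1. Set $F\leftarrow B$. If $j=0$, return $F$.
> 2. Look for an arc $(p,r)$ with $p\in F$ and $r\notin F\cup X$ such that $F[p,r]$ contains no state of $B$ and $\operatorname{val}(\mathrm{Tree}_j(r,F\cup X))>\operatorname{val}(F[p,r])$.
> 3. If there is none, return $F$. Otherwise delete $F[p,r]$, attach the tree found in line 2 by the arc $(p,r)$, and go to line 2.
>
> $\mathrm{Tree}_j(r,X)$: Run $\mathrm{Improve}_{j-1}(B,X)$ for every plan $B$ that avoids $X$, has the single root $r$, and has at most $b$ states. Return a result of largest value.

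At all times, $F$ is a plan that avoids $X$, has the same roots as $B$, and contains all arcs of $B$. Each replacement increases its value, so a call of Improve makes at most $n$ replacements and polynomially many calls of Tree. A call of Tree enumerates $n^{O(b)}$ plans. Algorithm 1 therefore runs in time $n^{O(bh)}$.

For the analysis, we divide an optimal plan into parts that can be enumerated.

**Definition 3.** A *$(b,h,\kappa)$-grading* of a plan gives each non-root state a grade in $\{1,\dots,h\}$, such that:

1. grades do not increase along arcs;
2. every connected set of states of equal grade has at most $b$ states;
3. the states of any one grade lie in at most $\kappa$ layers.

**Lemma 9.** *If a plan $O$ with root set $S\times\{0\}$ has a $(b,h,\kappa)$-grading, then Algorithm 1 returns a plan of value at least $\operatorname{val}(O)/(\kappa+1)^h$.*

*Proof.* We prove the following claim by induction on $j$. Let $0\le i\le j$, and let $B\subseteq O'$ be subforests of $O$ that avoid $X$ and have the same roots. If all states of $O'$ outside $B$ have grade at most $i$, then $F=\mathrm{Improve}_j(B,X)$ satisfies
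$$\operatorname{val}(O')\le(\kappa+1)^i\operatorname{val}(F).$$
The lemma is the case $O'=O$, $B=S\times\{0\}$, $X=\emptyset$ and $i=j=h$.

If $i=0$, then $O'=B$ and the claim is clear. Let $1\le i\le j$. Delete from $O'$ all states of $F$, and call the remaining components *pieces*.

Let $Y$ be a piece, let $r$ be its root, and let $g\le i$ be the grade of $r$. The roots of $O'$ lie in $F$, so $r$ has a parent $p$ in $O'$, and $p\in F$. The states of grade $g$ in $Y$ form a plan with root $r$ and at most $b$ states. This plan is enumerated by $\mathrm{Tree}_j(r,F\cup X)$. All other states of $Y$ have grade at most $g-1\le j-1$. The induction hypothesis gives
$$\operatorname{val}(Y)\le(\kappa+1)^{g-1}\operatorname{val}(\mathrm{Tree}_j(r,F\cup X)).$$

The subtree $F[p,r]$ contains no state of $B$. Otherwise the arc entering it would belong to $B\subseteq O$, because states of $B$ have the same ancestors in $F$ as in $B$. That arc and $(p,r)$ would be distinct arcs of $O$ of the same type leaving $p$.

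Since the search has stopped, the arc $(p,r)$ gives no improvement. Hence
$$\operatorname{val}(Y)\le(\kappa+1)^{g-1}\operatorname{val}(F[p,r]).$$

Different pieces are entered by arcs of $O$ that differ in tail or in type. For pieces rooted in the same layer, the subtrees $F[p,r]$ are therefore disjoint, and their values sum to at most $\operatorname{val}(F)$. Roots of grade $g$ occur in at most $\kappa$ layers. Every state of $O'$ lies in $F$ or in a piece, so
$$\operatorname{val}(O')\le\Big(1+\kappa\sum_{g=1}^i(\kappa+1)^{g-1}\Big)\operatorname{val}(F)=(\kappa+1)^i\operatorname{val}(F).\qquad∎$$

**Proposition 10.** *For all instances of Problem 1 and all positive integers $\kappa$ and $h$, Algorithm 1 with suitable parameters achieves*

1. *ratio $(\kappa+1)^{\lceil t/\kappa\rceil}$ in time $n^{O(2^\kappa t)}$;*
2. *ratio $(t+1)^h$ in time $n^{O(htn^{1/h})}$.*

*Proof.* Let $O$ be an optimal plan. For the first bound, give the states in layer $k\ge1$ the grade $1+\lfloor(t-k)/\kappa\rfloor$. Each state has at most two children, so this is a $(2^\kappa,\lceil t/\kappa\rceil,\kappa)$-grading.

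For the second bound, remove all non-root states whose subtrees have value 0. Give a remaining non-root state the grade $g$ if the value of its subtree lies in $[n^{(g-1)/h},n^{g/h})$. A connected set of states of equal grade is a tree with fewer than $n^{1/h}$ leaves, since the subtrees of $O$ at these leaves are disjoint. It has at most $tn^{1/h}$ states. We thus have a $(\lceil tn^{1/h}\rceil,h,t)$-grading.

In both cases, apply Lemma 9 and Observation 8. ∎

**Remark 11.** Nothing in this section changes if $G$ is directed, or if only the nodes in a given target set are counted.

## 5. Comparison of the bounds

Write $\psi(n)=\log\log\log n/\log\log n$.

**Theorem 12.** *Fix $C>1$, and consider Problem 1 for $t\le C\log n$. There are constants $c_1,c_2>0$, depending only on $C$, such that the following statements hold, with all ratios referring to sufficiently large $n$.*

1. *For every fixed $q\ge3$, ratio $n^{c_1\psi(n)/q}$ is achievable in time $2^{O(\log^qn)}$. Under ETH, ratio $n^{c_2\psi(n)/q}$ is not.*
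2. *For every sufficiently small fixed $\varepsilon>0$, ratio $(\log n)^{c_1/\varepsilon}$ is achievable in time $2^{O(n^\varepsilon)}$. Under ETH, ratio $(\log n)^{c_2/\varepsilon}$ is not.*
3. *Unless P = NP, no polylogarithmic ratio is achievable in polynomial time.*

*The lower bounds hold even for single-source instances promised to satisfy $\tau(G,S)\le t$.*

*Proof.* For the upper bound in the first statement, use the first part of Proposition 10 with $\kappa=\lfloor(q-2)\log\log n\rfloor$. The running time is $2^{O(\log^qn)}$. As $q-2\ge q/3$, the logarithm of the ratio is $O(\psi(n)\log n/q)$. For the upper bound in the second statement, use the second part with $h=\lceil2/\varepsilon\rceil$.

For the lower bounds, apply Proposition 6. An algorithm with ratio at most $\frac12(\log m)^{ch}$ on instances satisfying the promise decides the formula: run it for its time bound and count the nodes that its schedule informs.

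For the first statement, take $h=\lceil m^{1/(2q)}\rceil$. Then $\log^qn=O(m^{1/2}\log^qm)$, so the formula would be decided in time $2^{O(m^{2/3})}$. Moreover, $\log m=(2q+o(1))\log\log n$. The logarithm of the excluded ratio is therefore
$$ch\log\log m-1=\Omega\Big(\frac{\log n\,\log\log m}{\log m}\Big)=\Omega\Big(\frac{\psi(n)\log n}{q}\Big).$$

For the second statement, note that $n\le m^{c_3h}$ for a constant $c_3$ depending only on $C$. Take $h=\lfloor1/(2c_3\varepsilon)\rfloor$. Then $n^\varepsilon\le\sqrt m$, and the excluded ratio is $(\log n)^{\Omega(1/\varepsilon)}$.

For the third statement, let $h$ be an arbitrarily large constant. The reduction is then polynomial, and the excluded ratio is $\Omega((\log n)^{ch})$. ∎

The first part of Proposition 10 with $\kappa=t$, together with Proposition 7, gives the result for fixed horizons.

**Theorem 13.** *For every fixed $t$, Problem 1 can be approximated within $t+1$ in polynomial time. There is a constant $c>0$ such that approximation within $t^c$ is NP-hard for every sufficiently large fixed $t$.*

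## 6. Concluding Remarks

For logarithmic deadlines, the approximability of $\nu(t)$ in quasi-polynomial and subexponential time is determined, under ETH, up to a constant factor in the exponent. In both the algorithm and the reduction, exhaustive search reaches about $\kappa$ rounds ahead, and each stretch of $\kappa$ rounds costs a factor $\kappa^{\Theta(1)}$. Quasi-polynomial time corresponds to $\kappa=\Theta(\log\log n)$, which explains the triple logarithm.

Three questions remain open. We do not know whether ratio $n^{o(1)}$ can be achieved in polynomial time for logarithmic deadlines. For longer deadlines, the lower bounds still apply to the general problem, but we have no matching algorithm. The second part of Proposition 10 gives ratio $n^\varepsilon$ in quasi-polynomial time when $t$ is polylogarithmic, and says little when $t$ is polynomial in $n$. Finally, Theorem 13 does not determine the exponent of $t$ for fixed horizons.
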